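# Conditional Lower Bounds for Learning Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the class parents of each of $m$ features, a fully tree-augmented multi-dimensional classifier of maximum likelihood can be learned from $N$ samples in $O(m^2N)$ time. We study how far this bound can be improved for $N=m^\alpha$, with variables of bounded range, at most $m$ class variables, and $O(\log m)$ class parents per feature. Under the Orthogonal Vectors hypothesis, no polynomial factor can be saved. We then give a randomised algorithm that finds all arc weights to any fixed relative error, at the cost of $\tilde O(\sqrt N)$ products of an $m\times N$ by an $N\times m$ matrix. Under the same hypothesis, approximating the weights within any constant factor takes time $(m^2\sqrt N)^{1-o(1)}$ for $\alpha<2$, which the algorithm matches for $\alpha\le0.32$. Under the Hitting Set hypothesis, and for $1\le\alpha<2$, this lower bound also holds for finding a feature tree with a constant fraction of the optimal likelihood gain.

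## 1 Introduction

Many classification problems require an instance to be assigned to a combination of classes. Van der Gaag and De Waal (2006) introduced multi-dimensional Bayesian network classifiers for such problems. In these models every feature variable has its own set of class parents. Once these sets are fixed, an optimal tree over the features is found by weighting each arc with a conditional mutual information and computing a heaviest directed spanning tree. With $m$ features and $N$ samples, the weights take $O(m^2N)$ time. A wrapper for feature selection solves this problem for every candidate selection, so its cost matters.

Later work has treated richer structures and the tractability of classification (De Waal and Van der Gaag, 2007; Benjumeda, Bielza and Larrañaga, 2018); Gil-Begue, Bielza and Larrañaga (2021) give a survey. For ordinary dependence trees, there are faster methods that exploit sparse data (Meilă, 1999) or subsampling (Pelleg and Moore, 2002). The hardness of Hamming closest pairs (Alman and Williams, 2015) points to a barrier at $m^2$, but does not concern the factor $N$. Indeed, if every feature has a bounded number of class parents, then fast matrix multiplication removes this factor in part or entirely. We know of no published lower bound that accounts for it.

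We show that logarithmically many class parents per feature change the situation. We allow up to $m$ class variables, keep the ranges of all variables bounded, and write $N=m^\alpha$.

- Under the Orthogonal Vectors hypothesis, exact learning takes time $(m^2N)^{1-o(1)}$ for every $\alpha>0$, even with three-valued variables (Theorem 4.2).
- All weights can be approximated to any fixed relative error with $\tilde O(\sqrt N)$ matrix products (Theorem 5.3). For $\alpha\le0.32$ this takes time $(m^2\sqrt N)^{1+o(1)}$, which is optimal under the same hypothesis (Theorem 5.5).
- Under the Hitting Set hypothesis, and for $1\le\alpha<2$, even finding a tree with a constant fraction of the optimal likelihood gain takes time $(m^2\sqrt N)^{1-o(1)}$ (Theorem 5.5). For $\alpha=1$ our algorithm matches this bound if the matrix multiplication exponent is 2.

Our hard instances use the freedom to condition different features on different class variables.

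Section 2 reviews the classifiers and their weights, and Section 3 defines the problems and hypotheses. Section 4 treats exact learning and Section 5 approximate learning. Section 6 summarises the bounds and the remaining gaps.

## 2 Preliminaries

A *fully tree-augmented multi-dimensional classifier* is a Bayesian network over class variables $C_1,\dots,C_n$ and feature variables $F_1,\dots,F_m$. Its graph consists of a directed spanning tree on the class variables, a directed spanning tree on the features, and arcs into each $F_j$ from a set $\Pi_CF_j$ of class variables. The sets $\Pi_CF_j$ and a data set of $N$ samples form the input. In our constructions, a class variable without a feature child is tacitly deleted.

We use natural logarithms, with $0\ln0=0$. The *weight* of the arc from $F_i$ to $F_j$ is
$$w(F_i,F_j)=N\cdot I(F_i;F_j\mid\Pi_CF_j),$$
computed from the empirical distribution. Van der Gaag and De Waal (2006, Section 4.2) showed that the two trees can be optimised separately, and that a feature tree $T$ is optimal exactly when its total weight $w(T)$ is maximal. This total is the *gain* in log-likelihood over the same classifier without arcs between features. Given the weights, a heaviest tree can be found in $O(m^2)$ time (Gabow *et al.*, 1986).

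A *context* of $F_j$ is a maximal non-empty set of samples that agree on $\Pi_CF_j$. For a context $c$ with $N_c$ samples, let $N_{xy}$ count its samples with $F_i=x$ and $F_j=y$. Write $N_{x\cdot}$ and $N_{\cdot y}$ for the row and column sums of this table. Then
$$w(F_i,F_j)=\sum_c g_c,\qquad g_c=\sum_{x,y}N_{xy}\ln\frac{N_{xy}N_c}{N_{x\cdot}N_{\cdot y}}\ \ge 0. \tag{1}$$

Let $M(m,N)$ be the cost of multiplying an $m\times N$ by an $N\times m$ matrix, and write $M(m,m^\alpha)=m^{\omega_\alpha+o(1)}$. It is known that $\omega_1<2.372$ and that $\omega_\alpha=2$ for $\alpha\le0.32$ (Vassilevska Williams *et al.*, 2024). Recent preprints improve these constants to $9/4$ and $0.465$ (OpenAI, 2026a, 2026b).

A *query* is a vector in $\mathbb R^N$. To answer it is to compute its inner products with the indicator vectors of all events $F_i=x$. For variables of bounded range, $K$ queries per feature can be answered in time $O(K\cdot M(m,N))$. In particular, if every feature has at most $K$ contexts, then all weights can be computed exactly in this time.

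In upper bounds we count arithmetic operations, including logarithms, square roots and random draws, at unit cost. The notation $\tilde O$ hides powers of $\log(mN)$. *With high probability* means with failure probability at most $(mN)^{-C}$, for any desired constant $C$. Our reductions use only small integers, so they apply in any standard machine model in which the hypotheses below are assumed.

## 3 Defining the learning problems

We begin by fixing the instances under consideration.

**Definition 3.1 (Instance).** *Let $\alpha>0$. An $\alpha$-instance of size $m$ has at most $m$ features, at most $m$ class variables, and at most $m^\alpha$ samples. Every variable has a bounded number of values, and every feature has $O(\log m)$ class parents.*

As in Srebro (2001), we measure approximation by the gain in log-likelihood.

**Problem 3.2 (Learning Problems).** *Let $\rho>1$ be a constant.*

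- *Exact learning is to find a feature tree of maximum weight.*
- *$\rho$-approximate learning is to find a feature tree with at least $1/\rho$ times the maximum weight.*
- *$\rho$-approximate weighting is to find, for every arc, a number between $w/\rho$ and $\rho w$, where $w$ is the weight of the arc.*

Algorithms may be randomised, with success probability at least $2/3$. Our lower bounds rest on two hypotheses from fine-grained complexity.

**Hypothesis 3.3.** *Consider two lists of $L$ subsets of $\{1,\dots,d\}$. For no $\varepsilon>0$ can the following question be answered in time $L^{2-\varepsilon}d^{O(1)}$.*

- *Orthogonal Vectors (OV): is some set of the first list disjoint from some set of the second?*
- *Hitting Set (HS): is every set of the first list disjoint from some set of the second?*

The OV hypothesis goes back to Williams (2005), and is used here in the moderate-dimension form of Gao *et al.* (2017). The HS hypothesis is the stronger assumption, and is due to Abboud, Vassilevska Williams and Wang (2016). We do not assume the Strong Exponential Time Hypothesis for bounded clause width, which was reported refuted in 2026. Its version for unbounded width remains open (Kundu *et al.*, 2026), and implies our form of OV by Williams' reduction. To our knowledge, neither part of Hypothesis 3.3 has been refuted.

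It is convenient to work with unbalanced lists. A *block instance* has a first list of sets $a_1,\dots,a_p$ and a second list of sets $b_{jc}$, with $j\le p$ and $c\le q$. We write
$$\kappa_{ij}=|\{c: a_i\cap b_{jc}=\varnothing\}|.$$

**Lemma 3.4.** *Let $\delta>0$, and let $p$ and $q$ be within constant factors of fixed positive powers of $m$. Suppose that the OV or HS question can be answered in time $\tilde O(p^2q\,d\,m^{-\delta})$ for block instances with $d\le m^\delta/3$. Then the corresponding hypothesis is false.*

*Proof.* Choose $m$ with $L\le pq=O(L)$, so that $m=L^{\Theta(1)}$. Pad both lists to length $pq$ by repeating sets. Cut the first list into $q$ blocks, and solve each block $O(\log L)$ times to reduce the error. This takes time $\tilde O(L^2d\,m^{-\delta})$. If $d>m^\delta/3$, compare all pairs instead, in time $O(L^2d)=O(L^2d^2m^{-\delta})$. □

## 4 Learning an optimal feature tree

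We construct data in which the weight of one arc counts the disjoint pairs among almost $N$ pairs of sets. An intersecting pair must then contribute almost exactly the same amount whatever the size of the intersection, since otherwise the fluctuations would hide a single disjoint pair.

### 4.1 Detecting an empty intersection

Let $\varphi(u)=u\ln u$ and
$$J(u,v)=\varphi(u)+\varphi(v)-2\varphi\Big(\frac{u+v}2\Big)=u\ln\frac{2u}{u+v}+v\ln\frac{2v}{u+v}.$$
A *gadget* is a pair $(u,v)$ of polynomials in $z$ of one of two types, where $k$ is a positive integer:
$$\text{type 1: }\big(z^2+2k^2,\ z^2\big),\qquad\text{type 2: }\big((z+k)^2,\ (z-k)^2\big).$$
Let $G_{e,k}(z)=J(u(z),v(z))$ for the gadget of type $e$ with parameter $k$.

Contributions to (1) can only be added, never subtracted. The two types are chosen so that addition suffices for cancellation. Non-polynomial functions have also been used as a source of hardness for kernel matrices (Alman *et al.*, 2020).

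**Lemma 4.1.** *For every integer $t\ge2$ there are a finite multiset of gadgets and constants $C\ge0$ and $\sigma>0$ such that the sum $G$ of their functions satisfies*
$$G(0)=C+\sigma,\qquad G(z)=C+O(z^{-2t})\quad\text{as }z\to\infty.$$

*Proof.* For $|y|<1$ we have
$$\varphi(1+y)=y+\sum_{\nu\ge2}\frac{(-1)^\nu y^\nu}{\nu(\nu-1)},\qquad (1+y)^2\ln(1+y)=y+\frac32y^2+\sum_{\nu\ge3}\frac{2(-1)^{\nu-1}y^\nu}{\nu(\nu-1)(\nu-2)}.$$
Since $J$ is homogeneous of degree one, it follows for $z\ge2k$ that
$$G_{e,k}(z)=c_ek^2+\sum_{\nu\ge2}\gamma_{e,\nu}\,k^{2\nu}z^{2-2\nu},$$
where $c_1=0$, $c_2=4$, and
$$\gamma_{1,\nu}=\frac{(-1)^\nu(2^\nu-2)}{\nu(\nu-1)},\qquad\gamma_{2,\nu}=-\frac{2}{\nu(\nu-1)}\Big((-1)^\nu+\frac1{2\nu-1}\Big).$$
Moreover, $G_{e,k}(0)=c_ek^2+\gamma_{e,1}k^2$ with $\gamma_{1,1}=2\ln2$ and $\gamma_{2,1}=-4$. For every $\nu\ge1$, the numbers $\gamma_{1,\nu}$ and $\gamma_{2,\nu}$ are non-zero and have opposite signs.

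Consider the convex cone generated by the vectors
$$v_{e,k}=(\gamma_{e,1}k^2,\ \gamma_{e,2}k^4,\ \dots,\ \gamma_{e,t}k^{2t}).$$
Let $\lambda\in\mathbb R^t$ be non-zero, with last non-zero coordinate $\lambda_\nu$. Choose $e$ with $\lambda_\nu\gamma_{e,\nu}<0$. Then $\lambda\cdot v_{e,k}<0$ for large $k$. The cone thus lies in no closed half-space through the origin, and so equals $\mathbb R^t$.

In particular, $(1,0,\dots,0)$ is a positive combination of finitely many $v_{e,k}$. The conditions on coordinates $2,\dots,t$ are homogeneous linear equations with rational coefficients, so their rational solutions are dense among their real solutions. We may therefore take the coefficients positive and rational, while keeping these coordinates zero and the first coordinate positive. Clearing denominators gives the multiset. □

### 4.2 Bounding the running time

**Theorem 4.2.** *Assume the OV hypothesis, and let $\alpha,\varepsilon>0$. Exact learning on $\alpha$-instances cannot be done in time $O(m^{2+\alpha-\varepsilon})$. This holds for binary class variables and features with at most three values, and even if a fixed additive error in the log-likelihood is allowed.*

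*Proof.* Suppose that such a learner exists. We may assume $\varepsilon\le1$. Put
$$\delta=\min(\varepsilon,\alpha)/10,\qquad p=\lfloor m/3\rfloor,\qquad q=\lfloor m^{\alpha-5\delta}\rfloor,\qquad R=\lceil m^\delta\rceil.$$
Take the gadgets of Lemma 4.1 for $t=\lceil\alpha/\delta\rceil$, and repeat them until $\sigma$ exceeds the allowed error. We treat repeated gadgets as distinct.

Consider a block instance with $d\le m^\delta/3$. By adding $d$ new elements that occur in no $a_i$, we make all sets $b_{jc}$ equally large.

*The samples.* Substitute $z=Rs$ in each gadget. For large $m$, each of its two polynomials takes the form
$$\beta_2\,s(s-1)+\beta_1s+\beta_0$$
with non-negative integer coefficients of size $O(R^2)$. For example,
$$(Rs-k)^2=R^2s(s-1)+(R^2-2Rk)s+k^2.$$
A *batch* for such a polynomial is a collection of samples, each tagged with a set $E$ of at most two elements. It has $\beta_2$ samples for each ordered pair of distinct elements, $\beta_1$ for each single element, and $\beta_0$ for the empty set. The number of its tags contained in a given set of size $s$ is thus the value of the polynomial at $s$.

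Every sample also has a *colour* and a *side*, both in $\{0,1\}$. For each $c\le q$ and each gadget $(u,v)$ we create four batches. Two are for $u$, with (colour, side) equal to $(0,0)$ and $(1,1)$. Two are for $v$, with $(0,1)$ and $(1,0)$. In total, $N=O(qR^2d^2)=O(m^{\alpha-\delta})$.

*The variables.* There are $p$ *source* features $X_i$ and $p$ *target* features $Y_j$.

- $X_i$ equals the colour if $E\subseteq a_i$, and equals 2 otherwise. Its class parents are the bits of a binary encoding of the tag and the colour.
- $Y_j$ equals the side. Its class parents are the bits of a binary encoding of $c$ and the gadget, together with two variables $Z_{j0}$ and $Z_{j1}$. Here $Z_{jy}=1$ exactly if $E\not\subseteq b_{jc}$ and the side is $y$.

For large $m$ this is an $\alpha$-instance, and it can be built in time $O(m^{1+\alpha})$.

*The weights.* Each source is determined by its class parents, so all arcs into sources have weight zero.

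A target $Y_j$ is constant on every context with $Z_{j0}=1$ or $Z_{j1}=1$. Each of its remaining contexts consists of the samples with $E\subseteq b_{jc}$, for one $c$ and one gadget. Both sides are equally frequent there. The total size of these contexts does not depend on $j$, since the sets $b_{jc}$ are equally large. All arcs between targets therefore have the same weight
$$W=N\cdot H(Y_j\mid\Pi_CY_j),$$
and no arc into a target is heavier.

In one of these remaining contexts, the table of $X_i$ against $Y_j$ has rows $(u,v)$ and $(v,u)$, evaluated at $z=R\,|a_i\cap b_{jc}|$, and a third row with two equal entries. It contributes $2J(u,v)$ to (1). By Lemma 4.1, and since $qR^{-2t}=o(1)$,
$$w(X_i,Y_j)=2\sum_cG\big(R\,|a_i\cap b_{jc}|\big)=2qC+2\sigma\kappa_{ij}+o(1). \tag{2}$$

*The tree.* Let $w^*$ be the largest weight of an arc from a source to a target. There is a tree of weight $(p-1)W+w^*$: chain the sources, follow that arc, and chain the targets. A tree without an arc from a source to a target weighs at most $(p-1)W$. A tree containing the arc $(X_i,Y_j)$ weighs at most $(p-1)W+w(X_i,Y_j)$.

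Suppose that a disjoint pair exists, so that $w^*\ge2qC+2\sigma-o(1)$. Any tree within $\sigma$ of the optimum then contains an arc $(X_i,Y_j)$ of weight at least $w^*-\sigma$. By (2), this arc has $\kappa_{ij}>0$.

We can thus answer the OV question by running the learner and computing $\kappa_{ij}$ for the arcs of its tree, which takes $O(pqd)$ further time. The total time is $O(m^{2+\alpha-\varepsilon})=O(p^2q\,m^{-\delta})$, and Lemma 3.4 applies. □

## 5 Learning an approximately optimal feature tree

### 5.1 Approximating the weights

Let every variable have at most $r$ values, where $r$ is constant. Call a context *small* if it has at most $\sqrt N$ samples. A feature has at most $\sqrt N$ other contexts, and their contributions can be computed exactly with $O(\sqrt N)$ queries. The small contexts may be far more numerous. We locate the few that need to be inspected through a linear proxy for their contributions.

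Fix an arc $(F_i,F_j)$. An *item* is a tuple $\tau=(c,x,y,y')$, where $c$ is a small context, $x$ is a feature value, and $y<y'$ are values that $F_j$ takes in $c$. With $P_y(x)=N_{xy}/N_{\cdot y}$, define
$$z_\tau=\sqrt{\frac{N_{\cdot y}N_{\cdot y'}}{N_c}}\,\big(P_y(x)-P_{y'}(x)\big),\qquad\mu_\tau=\frac{P_y(x)+P_{y'}(x)}2,\qquad h_\tau=\frac{z_\tau^2}{\mu_\tau},$$
where $h_\tau=0$ if $\mu_\tau=0$. A context has at most $r^3$ items. If $z_\tau\ne0$, then
$$\frac1{2\sqrt N}\le\mu_\tau\le1. \tag{3}$$
Note that $z_\tau$ is a linear function of the indicator vector of $F_i=x$, with coefficients that do not depend on $i$.

**Lemma 5.1.** *Let $h_c$ be the sum of $h_\tau$ over the items of $c$, and let $\Lambda=2+\ln N$. Then $h_c/4\le g_c\le\Lambda h_c$.*

*Proof.* Write $\Delta(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2$ and
$$V=\sum_{y<y'}\frac{N_{\cdot y}N_{\cdot y'}}{N_c}\,\Delta(P_y,P_{y'}).$$
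Since $\big(\sqrt{P_y(x)}+\sqrt{P_{y'}(x)}\big)^2$ lies between $2\mu_\tau$ and $4\mu_\tau$, we have $2V\le h_c\le4V$.

Let $P$ be the distribution of $F_i$ in $c$, and put $V'=\sum_yN_{\cdot y}\Delta(P_y,P)$. The quantity $V$ is the weighted sum of squared distances of the vectors $\sqrt{P_y}$ from their weighted mean, so $V\le V'$. Convexity of $\Delta$ in its second argument gives $V'\le2V$.

Finally, $g_c=\sum_yN_{\cdot y}\,\mathrm{KL}(P_y\|P)$. Whenever $P_y\le N\cdot P$, as is the case here,
$$\Delta(P_y,P)\le\mathrm{KL}(P_y\|P)\le(2+\ln N)\,\Delta(P_y,P)$$
(Birgé and Massart, 1998). Hence $V'\le g_c\le\Lambda V'$, and the lemma follows. □

In particular, a non-zero contribution of a small context is at least $g_{\min}=1/(4N^3)$, since a non-zero $z_\tau^2$ is at least $N_c^{-5}$.

The next lemma is a standard combination of the sketch of Charikar, Chen and Farach-Colton (2004) with bit tests as in Cormode and Muthukrishnan (2005). We prove the form that we need.

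**Lemma 5.2.** *Let $U=O(N)$ and let $B$ be a positive integer. There is a random choice of $\tilde O(B)$ linear forms on $\mathbb R^U$ with the following property. Let $v\in\mathbb R^U$ and $\zeta>0$ satisfy $\sum_\tau\min(1,v_\tau^2/\zeta^2)\le B$. From $\zeta$ and the values of the forms at $v$, one can compute in time $\tilde O(B)$ a list of indices $\tau$ with estimates $\hat v_\tau$. With high probability, the list contains every $\tau$ with $|v_\tau|\ge\zeta$, and all estimates have error at most $\zeta/4$.*

*Proof.* Let the indices have $\ell$ bits. Give them independent random signs, and distribute them independently over $200(\ell+1)B$ buckets. For every bucket, record its signed sum. For every bucket and bit position, also record the signed sum over the indices with a 1 in that position.

Fix $\tau$. At most $B$ coordinates have absolute value at least $\zeta$, so with probability at least $0.99$ none of them, other than $\tau$, is in the bucket of $\tau$. The smaller coordinates add to each of the $\ell+1$ sums of this bucket an error with mean zero and variance at most $\zeta^2/(200(\ell+1))$. By Chebyshev's inequality, with overall probability at least $0.9$ all these sums have error at most $\zeta/4$. The bucket sum then estimates $v_\tau$. If moreover $|v_\tau|\ge\zeta$, the bit sums of absolute value above $\zeta/2$ spell out $\tau$.

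Repeat this $O(\log(mN))$ times, list all indices spelled out, and use median estimates. A union bound over all indices completes the proof. □

The algorithm combines these lemmas with threshold sampling (Duffield, Lund and Thorup, 2005) and the rescaling used in precision sampling (Andoni, Krauthgamer and Onak, 2011). The sketch reveals the numerators of the $h_\tau$ only. We estimate the denominators by inspecting samples, and charge this work to the weight being estimated.

**Theorem 5.3.** *Let all variables have bounded range and let $0<\xi\le1/2$. Once the samples have been grouped into contexts, all weights can be computed with relative error at most $\xi$, with high probability, in time*
$$\tilde O\big(\xi^{-2}\sqrt N\cdot M(m,N)\big).$$
*A feature tree with at least $1-2\xi$ times the maximum weight can be found in the same time.*

*Proof.* The second claim follows from the first by computing a heaviest tree for the estimated weights.

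For each small context $c$ of each feature, draw $u_c$ independently and uniformly from $(0,1]$. Fix an arc $(F_i,F_j)$, and let $g\le rN$ be the sum of $g_c$ over the small contexts. Let $K$ be a sufficiently large constant times $\xi^{-2}\ln(mN)$.

*The estimator.* For a threshold $\theta>0$, put
$$S(\theta)=\sum_{c:\ g_c\ge\theta u_c}\max(g_c,\theta).$$
This has mean $g$, and its random part is $\theta$ times a sum of independent Bernoulli variables. By the Chernoff bound, with high probability
$$|S(\theta)-g|\le\xi\max(g,K\theta). \tag{4}$$
Start at $\theta=rN$, and halve $\theta$ until $S(\theta)\ge2K\theta$ or $\theta\le g_{\min}$. Then return $S(\theta)$. In the first case (4) implies $g\ge K\theta$, so the relative error is at most $\xi$. In the second case $S(\theta)=g$.

There are $O(\log N)$ possible thresholds. If the search continues past $\theta$, then (4) gives $g<4K\theta$. Hence every threshold visited satisfies $g\le8K\theta$.

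For a threshold with this property, let $\lambda_c=\min(1,g_c/(\theta u_c))$. If $0<g_c<\theta$, its mean is $(g_c/\theta)(1+\ln(\theta/g_c))$. In all cases its mean is $O(\log N)\,g_c/\theta$. Another Chernoff bound gives, with high probability,
$$\sum_c\lambda_c=O(K\log N). \tag{5}$$

*Evaluating the estimator.* Put
$$v_\tau=z_\tau/\sqrt{u_c},\qquad\theta'=\frac{\theta}{\Lambda r^3},\qquad\zeta^2=\frac{\theta'}{2\sqrt N}.$$
By Lemma 5.1, every context with $g_c\ge\theta u_c$ has an item with $v_\tau^2/\mu_\tau\ge\theta'$. By (3), that item has $|v_\tau|\ge\zeta$. In the other direction, every item with $z_\tau\neq0$ satisfies
$$v_\tau^2\le v_\tau^2/\mu_\tau\le4g_c/u_c. \tag{6}$$
We evaluate $S(\theta)$ in three steps.

1. *Find candidates.* By (5) and (6),
$$\sum_\tau\min(1,v_\tau^2/\zeta^2)=O(\Lambda\sqrt N)\sum_c\lambda_c=\tilde O(K\sqrt N).$$
Apply Lemma 5.2 with this bound for $B$. Call a listed item a *candidate* if $|\hat v_\tau|\ge3\zeta/4$. Every item with $|v_\tau|\ge\zeta$ is a candidate. Every candidate has $|v_\tau|\ge\zeta/2$, and $|\hat v_\tau|$ is within a factor 2 of $|v_\tau|$.

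2. *Estimate their denominators.* A trial for $\tau=(c,x,y,y')$ picks $y$ or $y'$ at random, draws a random sample of $c$ with that value of $F_j$, and tests whether $F_i=x$. It takes constant time and succeeds with probability $\mu_\tau$. For each candidate, run trials until $\Theta(\log(mN))$ have succeeded. With high probability this takes $\tilde O(1/\mu_\tau)$ trials and gives an estimate $\hat\mu_\tau$ within a factor 2 of $\mu_\tau$. By (3) and (6),
$$\frac1{\mu_\tau}\le\min\Big(2\sqrt N,\ \frac{16g_c}{u_c\zeta^2}\Big)=O(\Lambda\sqrt N)\,\lambda_c.$$
By (5), the step takes time $\tilde O(K\sqrt N)$.

3. *Inspect the remaining contexts.* Keep a context if it has a candidate with $\hat v_\tau^2/\hat\mu_\tau\ge\theta'/8$. This keeps every context with $g_c\ge\theta u_c$. A kept context has $4g_c/u_c\ge\theta'/64$ by (6), and so $\lambda_c=\Omega(1/\Lambda)$. By (5), only $\tilde O(K)$ contexts are kept. Compute $g_c$ exactly for each of them, in time $O(\sqrt N)$, and form $S(\theta)$.

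These steps take time $\tilde O(K\sqrt N)$ per arc. The linear forms of Step 1 can be drawn once for each $j$, since their distribution depends on neither $i$ nor $\theta$. As $v$ is linear in the indicator vectors of $F_i$, each form amounts to $r$ queries, which can be written down in $O(N)$ time. All forms for all arcs are therefore evaluated in time $\tilde O(K\sqrt N\cdot M(m,N))$. This dominates the other costs, and a union bound over arcs and thresholds completes the proof. □

### 5.2 Constructing hard instances

We now show where the factor $\sqrt N$ comes from. In a context of about $R$ samples, one unbalanced sample contributes a constant if its feature value occurs nowhere else, and only $O(1/R)$ if that value is common. The first effect remains visible among almost $R$ contexts of the second kind, which together take about $R^2$ samples. Guha, Indyk and McGregor (2008) used a similar sensitivity to common offsets to show that information divergences have no small sketches.

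To bound the cost of finding a tree, we must also keep the arcs between targets light. We do so by giving the targets incomparable sets of class parents.

Consider a block instance with $q=2^h$, and let $R=2^{h'}\ge4$ with $h'\ge h$. The samples are the pairs $(\ell,x)$ with $\ell\in\{0,\dots,d+1\}$ and $x\in\{0,1\}^{h+h'}$. Hence $N=(d+2)qR$. For each $j\le p$, choose a set $S_j$ of $h'$ bit positions. The bits of $x$ outside $S_j$ encode a number $c\le q$.

All variables are binary.

- The source $X_i$ equals 1 exactly if $\ell\in a_i\cup\{d+1\}$. Its class parents are the bits of $\ell$.
- The target $Y_j$ is the parity of $x$ on $S_j$. Its class parents are the bits of $x$ outside $S_j$ and one further variable $Z_j$.
- For given $j$ and $c$, the *marker* is the sample with $\ell=d+1$ and with $x$ zero on $S_j$. We set $Z_j=1$ on the markers and on the samples with $\ell\in b_{jc}\cup\{0\}$, and $Z_j=0$ elsewhere.

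**Lemma 5.4.** *Let $\eta=8q/R$. Arcs into sources have weight zero, and*
$$\kappa_{ij}/2\le w(X_i,Y_j)\le\kappa_{ij}+\eta.$$
*If $S_{j'}\ne S_j$, then $w(Y_{j'},Y_j)\le\eta$.*

*Proof.* The sources are determined by their class parents, which gives the first claim.

Fix $j$, and let $F$ be a source or a target $Y_{j'}$ with $S_{j'}\ne S_j$. Call the $R$ samples with given $\ell$ and $c$ a *slice*. Some bit in $S_j$ does not affect $F$, and flipping it changes $Y_j$. On every slice, therefore, each row of the table of $F$ against $Y_j$ has two equal entries.

For each $c$, the target $Y_j$ has two contexts. The one with $Z_j=1$ is a union of slices, including slice $0$, with the marker added. The one with $Z_j=0$ is a union of slices, including slice $d+1$, with the marker removed. In either table, only the row of the marker's value of $F$ is unbalanced, and its two entries differ by one. Let $N^*$ be the sum of that row.

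The contribution of a context is the sum, weighted by row sums, of the divergences of its rows from their average distribution. Replacing that average by the uniform distribution cannot decrease the sum. Bounding the divergence by the $\chi^2$-distance then shows that the contribution is at most $1/N^*$.

If $F=Y_{j'}$, the marker's value fills at least half of every slice with this $c$, so $N^*\ge R/2-1\ge R/4$. If $F=X_i$, then $N^*\ge R-1$ in the context with $Z_j=0$, and
$$N^*=1+R\,|a_i\cap b_{jc}|$$
in the context with $Z_j=1$. Summing over the $2q$ contexts gives the upper bounds.

If $a_i\cap b_{jc}=\varnothing$, the marker is alone in its row. With $N_c\ge5$ the size of its context, this row contributes $\ln(2N_c/(N_c+1))\ge\ln(5/3)>1/2$. The other row contributes a non-negative amount, which gives the lower bound. □

### 5.3 Bounding the running time

A single disjoint pair changes one weight by a large factor, but hardly affects the total weight of a tree. For approximate learning we therefore start from the HS question, and use the learner repeatedly to collect disjoint pairs in bulk.

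**Theorem 5.5.** *Let $\rho>1$ and $\varepsilon>0$. Neither of the following problems can be solved in time $O(m^{2+\alpha/2-\varepsilon})$ on $\alpha$-instances with binary variables:*

1. *$\rho$-approximate weighting, if $0<\alpha<2$ and the OV hypothesis holds;*
2. *$\rho$-approximate learning, if $1\le\alpha<2$ and the HS hypothesis holds.*

*Proof.* Suppose that such an algorithm exists. We may assume $\varepsilon\le1-\alpha/2$. Put $\delta=\min(\varepsilon,\alpha)/20$ and $p=\lfloor m^{1-5\delta}\rfloor$. Let $q$ and $R$ be the largest powers of two not exceeding $m^{\alpha/2-2\delta}$ and $m^{\alpha/2-\delta}$, respectively. Then $\eta=\Theta(m^{-\delta})$.

For $d\le m^\delta/3$ and large $m$, Section 5.2 yields an $\alpha$-instance, which can be built in time $\tilde O(m^{1+\alpha})$. Building it and running the algorithm once takes time
$$\tilde O(m^{2+\alpha/2-\varepsilon})=\tilde O(p^2q\,m^{-8\delta}). \tag{7}$$

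For the first claim, choose the sets $S_j$ arbitrarily. By Lemma 5.4, the weight $w(X_i,Y_j)$ is at least $1/2$ if $\kappa_{ij}>0$, and is $o(1)$ otherwise. The approximate weights thus answer the OV question, and Lemma 3.4 applies.

For the second claim, choose the sets $S_j$ distinct. This is possible because $\alpha\ge1$ gives, for large $m$,
$$\binom{h+h'}{h}\ge\binom{2h}h\ge\frac{q^2}{2h+1}\ge p.$$
Call $b_{jc}$ a *partner* of $a_i$ if the two sets are disjoint. We delete a set $a_i$ from the first list whenever we find a partner for it, and answer yes if the list becomes empty. An index $j$ is *live* if $\kappa_{ij}>0$ for some remaining $a_i$.

Consider the instance built from the remaining sets $a_i$, and let $\lambda$ be the number of live indices. Chaining the sources and giving each target its best source as parent yields a tree of weight at least $\lambda/2$. For a tree $T$, let $\kappa(T)$ be the sum of $\kappa_{ij}$ over its arcs $(X_i,Y_j)$. Lemma 5.4 gives $w(T)\le\kappa(T)+\eta p$. For a $\rho$-approximate tree, therefore,
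$$\kappa(T)<\eta p\quad\text{implies}\quad\lambda<4\rho\eta p. \tag{8}$$
The value $\kappa(T)$ can be computed in time $O(pqd)$. By taking the tree with the largest value among $O(\log m)$ runs of the learner, we make (8) hold with high probability.

The HS question is now answered as follows.

1. Compare each $a_i$ with $\Theta(\eta pq\log m)$ random sets of the second list, and delete it if a partner is found. With high probability, each remaining set has at most $1/\eta$ partners.
2. Learn a tree $T$ for the remaining sets, and delete each $a_i$ for which $T$ has an arc $(X_i,Y_j)$ with $\kappa_{ij}>0$. Repeat this until a round has $\kappa(T)<\eta p$.
3. Take a remaining $a_i$ and compare it with the whole second list. If it has no partner, answer no. If it has a partner $b_{jc}$, delete all remaining sets that have a partner among $b_{j1},\dots,b_{jq}$. Repeat this step.

The answer is always correct, so it remains to bound the time. Step 1 takes time $\tilde O(\eta p^2qd)$, and leaves at most $p/\eta$ disjoint pairs.

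Every round of Step 2 except the last removes at least $\eta p$ of these pairs. There are thus $O(\eta^{-2})=O(m^{2\delta})$ rounds, each with the cost (7).

By (8), fewer than $4\rho\eta p$ indices are live after Step 2. Every round of Step 3 takes time $O(pqd)$, and either ends the procedure or reduces the number of live indices. Step 3 hence takes time $O(\eta p^2qd)$.

With high probability the total time is $\tilde O(p^2q\,d\,m^{-\delta})$. We abort if this bound is exceeded, and apply Lemma 3.4. □

## 6 Conclusion

We have bounded the cost of learning the feature tree of a multi-dimensional classifier whose features have logarithmically many class parents. Table 1 collects the results. The class tree can be computed exactly within each of the upper bounds.

| problem | lower bound | assumption | upper bound |
|---|---|---|---|
| exact learning | $2+\alpha$ | OV | $2+\alpha$ |
| approximate weighting | $2+\alpha/2$ | OV, $\alpha<2$ | $\omega_\alpha+\alpha/2$ |
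| approximate learning | $2+\alpha/2$ | HS, $1\le\alpha<2$ | $\omega_\alpha+\alpha/2$ |

Table 1: Exponents of $m$ in the running time on $\alpha$-instances, for any constant approximation factor above 1.

Under the OV hypothesis, the $O(m^2N)$ weight computation of Van der Gaag and De Waal thus gives an essentially optimal exact learner, and our approximation of the weights is essentially optimal whenever $\omega_\alpha=2$. For $N=m$, the HS hypothesis places the exponent of approximate learning between $5/2$ and $\omega_1+1/2$. Even a constant-factor approximation is then polynomially harder than exact learning with a bounded number of class parents.

Two questions remain open. The first is the exact exponent of approximate learning; for $N$ well below $m$ our construction has too few distinct sets $S_j$. The second is whether the same lower bounds hold with only $O(\log m)$ class variables in total, since our instances give each target one or two class variables of its own.
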